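# Beyond 1 − 1/e for Robust Network Tomography under Independent Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the selection of probing paths that maximize the expected rank under a budget, when links fail independently with known probabilities. Tati, Silvestri, He and La Porta gave the approximation ratio $1-1/\sqrt e$ for this problem, and general submodular optimization gives $1-1/e-\varepsilon$. We show that $1-1/e$ can be exceeded. Suppose that the expected number of failed links on each candidate path is at most $\Lambda$, and let
$$\rho(\Lambda)=1-\frac1e+\frac1{e(1+\Lambda)}.$$
For $\Lambda\ge10^5$ and any fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $\rho(\Lambda)-\varepsilon/(1+\Lambda)$. Since $\Lambda$ is only an upper bound, the algorithm beats $1-1/e$ on every instance, by a small margin. For every fixed $\Lambda>0$, we prove that the ratio $\rho(\Lambda)+\varepsilon$ is NP-hard. Hence $\rho(\Lambda)$ is the exact approximation threshold for $\Lambda\ge10^5$, unless NP $\subseteq$ BPP. When every path is available with probability at least $1-\delta$, a second algorithm achieves $1-\delta e^{-\delta}-\varepsilon$.

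## I. INTRODUCTION

Network tomography infers the state of a network from measurements on end-to-end paths. For additive metrics, the information in these measurements is described by the rank of a linear system. A link failure removes every equation whose path uses that link, so the choice of paths should take failures into account.

Tati et al. [1] formalized this task as the maximization of the *expected rank* under a probing budget. They proved that the problem is NP-hard and that the objective is submodular. From a result in [2], they derived the ratio $1-1/\sqrt e$ for their greedy algorithm RoMe, assuming exact evaluations of the objective. Sviridenko's algorithm [3], combined with sampling, raises the ratio to $1-1/e-\varepsilon$. To our knowledge this is the best general guarantee available, and it cannot be improved for arbitrary monotone submodular objectives unless P = NP [4].

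The expected rank has more structure than submodularity: a path is available exactly when all of its links are, and the links are independent. In this paper we determine how much this structure is worth. The relevant parameter is the *failure load*, the largest expected number of failed links on a candidate path.

Our contributions are the following:

- For load at most $\Lambda$, with $\Lambda\ge10^5$, we give a randomized polynomial-time algorithm with ratio $1-1/e+(1-\varepsilon)/(e(1+\Lambda))$. It allows arbitrary paths, costs and link failure probabilities.
- For every fixed $\Lambda>0$, we prove that it is NP-hard to exceed $\rho(\Lambda)$ by any constant, even with unit costs. The two bounds match for $\Lambda\ge10^5$.
- If all paths have availability at least $1-\delta$, we obtain the ratio $1-\delta e^{-\delta}-\varepsilon$.

The first result settles a worst-case question, and its numerical gain is small. The third gives the larger improvement for reliable networks.

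Section II gives background, and Section III states the problem. Section IV presents the results. Section V discusses related work, and Section VI concludes. The proofs are in the appendix.

## II. TOMOGRAPHY WITH FAILING LINKS

### A. Background

The network is an undirected graph with link set $E$ and a set $R_M$ of $n$ candidate paths between monitors. We identify a path with its incidence vector in $\mathbb R^E$. For a set $R$ of paths, $r(R)$ is the dimension of its span.

### B. Why the load matters

Consider a chain of many stages, each offering a fragile route and a safe route. A path takes the safe route on a small set $T$ of stages, so it survives exactly when all failures fall in $T$. When exactly one link fails, choosing paths so that one of them survives is a maximum coverage problem. When no link fails, every choice works.

If $\Lambda$ failures are expected, these two cases have probabilities in proportion about $\Lambda:1$. A fraction $1/(1+\Lambda)$ of the optimum is therefore free, and the rest is subject to the coverage ratio $1-1/e$. This gives $\rho(\Lambda)$. Our main theorem shows that, for large $\Lambda$, no network is harder than this example.

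## III. PROBLEM FORMULATION

### A. Expected rank and load

Each link $l$ fails independently with a known probability $p_l$. For a failure scenario $v$, let $R_v$ consist of the paths of $R$ that contain no failed link.

**Definition 1** (Expected rank [1]). *The expected rank of $R$ is $f(R)=ER(R)=\mathbb E\,r(R_v)$. The availability of a path $q$ is $a_q=f(\{q\})=\prod_{l\in q}(1-p_l)$.*

The function $f$ is nondecreasing and submodular [1]. We write $f(q\mid R)=f(R\cup\{q\})-f(R)$.

**Definition 2** (Failure load). *The load of an instance is $\max_{q\in R_M}\sum_{l\in q}p_l$.*

The load is at most the largest hop count of a candidate path.

### B. Problem statement

Each path has a cost $c_q>0$. For a vector $c$ and a set $R$ we write $c(R)=\sum_{q\in R}c_q$. Given a budget $B$, we seek $R\subseteq R_M$ with $c(R)\le B$ that maximizes $f(R)$. The maximum is denoted by OPT. We discard paths with $c_q>B$ or $a_q=0$, so that $\mathrm{OPT}\ge\max_q a_q$.

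## IV. OPTIMIZATION WITH KNOWN FAILURE PROBABILITIES

We begin with the limit on what can be achieved.

**Theorem 3.** *For all fixed rational $\Lambda>0$ and $\varepsilon>0$, it is NP-hard to approximate OPT within $\rho(\Lambda)+\varepsilon$ on instances of load at most $\Lambda$. This holds with unit costs and one minimum-hop candidate path per source–destination pair.*

Our main result matches this bound.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm that, for every $\Lambda\ge10^5$ and every instance of load at most $\Lambda$, returns a feasible set $R$ such that, with probability at least $2/3$,*
$$ER(R)\ \ge\ \Big(1-\frac1e+\frac{1-\varepsilon}{e(1+\Lambda)}\Big)\mathrm{OPT}.$$
*The degree of the polynomial is $O(1/\varepsilon)$ and does not depend on $\Lambda$.*

**Corollary 5.** *Unless NP $\subseteq$ BPP, for every fixed rational $\Lambda\ge10^5$, the supremum of the ratios achievable in randomized polynomial time on instances of load at most $\Lambda$ is exactly $\rho(\Lambda)$.*

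### A. Two properties of the expected rank

For a nonnegative vector $x$, let $\Pi(x)$ be the random multiset with an independent Poisson($x_q$) number of copies of each path $q$. For a fixed set $H$ of paths, put
$$G(x)=\mathbb E f(H\cup\Pi(x)).$$
Then $\partial_qG(x)=\mathbb E f(q\mid H\cup\Pi(x))$. Dughmi, Roughgarden and Yan proved that $G$ is concave whenever the objective is a nonnegative combination of matroid rank functions [6, Lemma 4.2], as $f(H\cup\cdot)$ is up to an additive constant.

The first property bounds the loss from Poisson sampling in terms of the load.

**Lemma 6.** *Let the load be at most $\Lambda$, where $\Lambda\ge8$. For every set $R$ of paths there are numbers $0\le\zeta_q\le a_q$, $q\in R$, with $\zeta(R)\le f(R)$, such that*
$$f(R)-\mathbb Ef(\Pi(x))\le\sum_{q\in R}\zeta_qe^{-x_q}\qquad\text{for all }x\in[1/2,\infty)^R,\tag{1}$$
$$(1+\Lambda)\,\zeta(R)\le\Lambda f(R)+2\sum_{q\in R}\zeta_q^2/a_q.\tag{2}$$

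Without the last sum in (2), taking $x_q=1$ on an optimal set would give exactly $\rho(\Lambda)$. The second property lets us recover that sum.

**Lemma 7.** *Let $O$ be a nonempty set of paths and let $x,y\ge0$. Put $u_j=\min_{o\in O}\mathbb Ef(j\mid H\cup\Pi(y+x)\cup\{o\})$. Then*
$$\sum_jx_j\frac{u_j^2}{a_j}\le36\Big(G(y+x/2)+\sum_{o\in O}\partial_oG(y+x/2)-f(H\cup O)\Big).\tag{3}$$

The right side is the slack in the usual submodularity bound behind $1-1/e$. If it is large, the usual analysis already improves. If it is small, then in the weighted sense of (3), a sampled path is made redundant by a *single* path of $O$. We can then buy such paths, remove the redundant ones, and spend the recovered budget again.

### B. PruneRoMe: an algorithm attaining the threshold

Algorithm 1 uses three standard routines, whose guarantees are stated in Appendix A: density greedy, pipage rounding and online gradient ascent. The operation $\mathrm{Fill}(S,d)$ orders the current ground set $N$ by density greedy for $f(S\cup\cdot)$, and adds to $S$ the longest prefix of cost at most $d$. We write $P_b=\{x\in[0,1]^N:\sum_qc_qx_q\le b\}$, and $\xi$ is a small precision parameter.

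**Algorithm 1: PruneRoMe**

1. Set $k=\lceil20/\varepsilon\rceil$ and record all feasible sets of at most $k$ paths. Perform steps 2–8 for each $H$ with $|H|=k$ and $c(H)<B$.
2. Set $\eta=f(H)/k$ and $N=\{q\notin H:f(q\mid H)\le\eta\}$. Rescale the costs so that the remaining budget $B-c(H)$ is 1. Record $\mathrm{Fill}(H,1)$.
3. Try all $b$ in a grid of mesh $\xi$ on $[1/2,3/5]$, and all $\tau$ in a geometric grid of ratio $10/9$ covering $[0.3\max_qa_q,\ n\max_qa_q]$. Set $\kappa_q=\min\{\tau c_q,a_q\}^2/a_q$.
4. Find $y$ maximizing $G$ on $P_b$.
5. Run online gradient ascent on $P_1$ with the vector field
$$V(x)=\int_0^{0.35}e^s\,\nabla G(y+sx)\,ds+\frac{\kappa}{1600}.$$
Perform steps 6–8 for each iterate $x$.
6. Define $u(j,o)=\mathbb Ef(j\mid H\cup\Pi(y+0.3x)\cup\{o\})$ and
$$w(T)=0.05\sum_{j\in N}x_j\max_{o\in T}\big(\tau c_j-u(j,o)\big)_+,\qquad w(\emptyset)=0,$$
$$\varphi(T)=\mathbb Ef(H\cup T\cup\Pi(y+0.35x))+w(T).$$
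Let $T$ be the shortest density greedy prefix for $\varphi$ of cost at least $d=0.65-b$, or all of $N$ if there is none.
7. Let $K$ be the set of $j$ whose term in $w(T)$ is positive. Set $z=y+0.35x-0.05\,x|_K$ and $\sigma=0.05\sum_{j\in K}c_jx_j$.
8. Obtain $T^-$ by removing the last path of $T$. Round $\Pi(z)$ to a set $S$ by pipage rounding for $f(H\cup T^-\cup\cdot)$. Record $\mathrm{Fill}(H\cup T^-\cup S,\sigma)$.
9. Return the best recorded set.

The function $w$ credits a new path for the budget that it frees, at price $\tau$. It is a sum of maxima of nonnegative weights, so $\varphi$ is nondecreasing and submodular.

### C. Optimization with reliable paths

**Theorem 8.** *Fix $\varepsilon>0$. If $a_q\ge1-\delta$ for all candidate paths, where $0\le\delta\le1$, then a randomized polynomial-time algorithm achieves the ratio $1-\delta e^{-\delta}-\varepsilon$ with probability at least $2/3$.*

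A largest affordable linearly independent set gives the elementary ratio $1-\delta$. For $0<\delta<1$, the value $1-\delta e^{-\delta}$ exceeds both $1-\delta$ and $1-1/e$. For example, it exceeds $0.696$ at $\delta=1/2$.

If the load is at most $\Lambda\le1$, the union bound allows $\delta=\Lambda$. Theorems 3 and 8 then place the threshold at $1-\Theta(\Lambda)$ as $\Lambda\to0$.

### D. Efficient computation

We estimate $f$ by the importance sampling method of Karp, Luby and Madras [14]. Let $A=\sum_qa_q\le n\,\mathrm{OPT}$. Draw $q$ with probability $a_q/A$, and draw $v$ conditioned on $q$ being available. Let $m(v)$ be the number of available candidate paths.

The function $R\mapsto A\,r(R_v)/m(v)$ is nondecreasing and submodular, takes values in $[0,A]$, and has mean $f(R)$. By Hoeffding's inequality, an average of $O(n^3/\xi^2)$ such functions is, with high probability, within $\xi\,\mathrm{OPT}$ of $f$ on all sets at once. This holds however small the availabilities are.

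Further averaging over samples of $\Pi$ estimates $G$, $\nabla G$, $V$, $u$ and the first term of $\varphi$. The resulting estimate of $\varphi$ is still nondecreasing and submodular. We allow a tolerance $O(\xi)\,\mathrm{OPT}$ in the test defining $N$.

Lemmas 6 and 7 are applied to the true $f$, and the estimates enter only through the routines of Appendix A and the sum defining $w$. Sampling, the grid for $b$, and approximate optimization thus cost $\mathrm{poly}(n)\,\xi\,\mathrm{OPT}$ in total. We may assume $\Lambda=\max\{10^5,\text{load}\}\le10^5+|E|$, so an inverse polynomial $\xi$ makes this error at most $\varepsilon\,\mathrm{OPT}/(2e(1+\Lambda))$. The proofs omit this error and leave room for it.

## V. RELATED WORK

Chen et al. [23] select a basis of paths for monitoring without failures. The failure model and objective used here are those of Tati et al. [1]. They also solve the unit-cost case restricted to linearly independent paths, and study learning with unknown probabilities. We do not address learning.

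The ratio $1-1/e$ can be exceeded for objectives of bounded curvature [18], [19]. The expected rank can have curvature 1 even when no link fails, so these results give no improvement in general. Soma and Yoshida [20] obtain better ratios under a cardinality constraint when the objective has an $M^\natural$-concave component. Husić et al. [21] bound the correlation gap of a matroid through its rank and girth. Our guarantee depends only on the failure load.

Our proofs use several earlier ideas. The concave relaxation is from [6]. The exponentially weighted gradient in step 5 is the non-oblivious search of Filmus and Ward [9], in the continuous form of [10]. Lemma 6 uses Fujishige's minimum-norm base [7], its monotonicity [8], and a Poisson clock argument as in [12]. Its variance bound is an analogue for rank of the fact that DNF formulas of small width have small total influence [17]. The use of Harris's inequality in Lemma 7 is related to Gladkov's inequality for multiple events [16]. Theorem 3 starts from the covering instances of [4], [5].

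## VI. CONCLUSION

With independent link failures of known probabilities, the expected rank can be approximated strictly better than $1-1/e$. For load bounds $\Lambda\ge10^5$, the threshold is exactly $1-1/e+1/(e(1+\Lambda))$, unless NP $\subseteq$ BPP.

We have not optimized the constant $10^5$, and we do not determine the exact threshold for smaller positive $\Lambda$. Our hard instances use ties between minimum-hop routes. Whether unique shortest paths permit a better ratio also remains open.

## APPENDIX

### A. Standard tools

**Density greedy.** Let $\varphi$ be nondecreasing and submodular. Order the ground set by repeatedly choosing the largest marginal value per unit cost. Let $\Gamma(d)$ interpolate the values of the prefixes linearly as a function of their cost, and stay constant after the last one. If $c(O)\le1$, submodularity gives $\Gamma'\ge\varphi(O)-\Gamma$ almost everywhere. Hence
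$$\Gamma(d)\ge(1-e^{-d})\varphi(O)+e^{-d}\varphi(\emptyset).\tag{4}$$
The shortest prefix of cost at least $d$ has value at least $\Gamma(d)$, and costs at most $d$ without its last element. If all marginal values are at most $\eta$, the longest prefix of cost at most $d$ has value at least $\Gamma(d)-\eta$.

**Pipage rounding** [12], [13]. The multilinear extension of $\varphi$ is convex along every direction that trades two coordinates at constant cost. Start from the probabilities $1-e^{-z_q}\le z_q$. Such trades leave at most one fractional coordinate, which we drop. The resulting set costs at most $\sum_qc_qz_q$ and has value at least $\mathbb E\varphi(\Pi(z))-\eta$.

**Online gradient ascent** [11]. Let $V$ be a vector field on $P_b$ with coordinates bounded by $O(\mathrm{OPT})$. Projected ascent produces $\mathrm{poly}(n,1/\xi)$ iterates such that, for every $x^*\in P_b$, the average of $\langle V(x),x^*-x\rangle$ over the iterates is at most $\xi\,\mathrm{OPT}$. Some iterate therefore satisfies this bound. Taking $V=\nabla G$ and using concavity implements step 4.

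**Correlation and variance** [15]. Harris's inequality states that two decreasing events in independent real variables are nonnegatively correlated. The Efron–Stein inequality states that a function $g$ of independent link states satisfies
$$\operatorname{Var}g\le\sum_lp_l\,\mathbb E\big[(g(v^l)-g(v))^2\big],$$
where $v^l$ is $v$ with link $l$ set to failed.

### B. Proof of Theorem 3

We use the form of Feige's theorem proved in [5]. For all constants $c_0,\varepsilon'>0$, given a family $T_1,\dots,T_m$ of subsets of $U$, each of size $|U|/t$, it is NP-hard to distinguish these cases:

- *Yes:* some $t$ sets cover $U$.
- *No:* for every $i\le c_0t$, any $i$ sets cover at most a fraction $1-(1-1/t)^i+\varepsilon'$ of $U$.

Take $\varepsilon'=\varepsilon/3<1$ and $c_0\ge\ln(1/\varepsilon')$. The bound in the No case then holds for all $i\ge0$. Bounded $t$ can be handled by enumeration, so assume $t\ge\max\{\Lambda,\Lambda^2/\varepsilon',1/\varepsilon'\}$.

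Build a chain with one stage for each element of $U$. A stage consists of two parallel routes of two links each. One link on the first route fails with probability $\Lambda/(|U|+\Lambda)$, and no other link of the network fails.

Attach $g\ge me^\Lambda/\varepsilon'$ sources to one end of the chain and $m$ destinations to the other, each by its own link. The path from any source to destination $i$ takes the safe route exactly at the stages in $T_i$. All these paths have minimum hop count, and the load is at most $\Lambda$. Costs are 1, and the budget is $gt$.

Let $F\subseteq U$ be the set of stages with a failure. Then
$$\mathbb P(F=F_0)=\pi(\Lambda/|U|)^{|F_0|},\qquad \pi=(1+\Lambda/|U|)^{-|U|}\ge e^{-\Lambda}.$$
A path to destination $i$ is available exactly when $F\subseteq T_i$.

Call a source active if one of its selected paths is available. The rank is at least the number of active sources, because their access links differ. It is at most that number plus $m$, because each path is an access link plus one of $m$ fixed vectors.

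In the Yes case, use the covering sets at every source. All sources are active when $|F|\le1$, so $\mathrm{OPT}\ge g\pi(1+\Lambda)$.

In the No case, consider a source with $i$ selected paths. Separating $|F|=0$, $|F|=1$ and $|F|\ge2$, its probability of being active is at most
$$\pi\Big(1+\Lambda\big(1-(1-1/t)^i+\varepsilon'\big)+i(\Lambda/t)^2\Big).$$
Here we used $\sum_{j\ge2}(\Lambda/t)^j/j!\le(\Lambda/t)^2$. The bound is increasing and concave in $i$, and the average of $i$ over the sources is at most $t$. Also $(1-1/t)^t\ge1/e-1/t$ and $m\le\varepsilon'g\pi$. Hence
$$\mathrm{OPT}\le g\pi\big(1+\Lambda(1-1/e+2\varepsilon')+2\varepsilon'\big)=g\pi(1+\Lambda)\big(\rho(\Lambda)+2\varepsilon'\big).$$
This is the required gap. Moreover, any solution of larger value contains, at some source, a family that visibly violates the No condition. ∎

### C. Proof of Lemma 6

For a set $X$ of paths, let $\gamma(X)$ be the point of minimum Euclidean norm in the convex hull of the indicator vectors of the bases of $X$. We write $\gamma=\gamma(X)$ when $X$ is clear. We need two known facts [7], [8], and include their proofs.

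*(a) For $S\subseteq X$ we have $\gamma(S)\le r(S)$, with equality when $S=\{q:\gamma_q\le\theta\}$ for some $\theta$.*

The inequality holds for each basis. By first-order optimality, $\gamma$ is a convex combination of bases of minimum $\gamma$-weight. Each such basis contains a basis of every set $\{q:\gamma_q\le\theta\}$, which gives equality. In particular, $\sum_q\gamma_q=r(X)$ and $0<\gamma_q\le1$.

*(b) If $X'\subseteq X$ and $\gamma'=\gamma(X')$, then $\gamma'_q\ge\gamma_q$ for all $q\in X'$.*

Otherwise put $\theta=\gamma'_q<\gamma_q$, and let $Z$ and $Z'$ be the sets where $\gamma$ and $\gamma'$ are at most $\theta$. Then $q\in Z'\setminus Z$. By (a) and submodularity,
$$\theta|Z'\setminus Z|<\gamma(Z'\setminus Z)\le r(Z\cup Z')-r(Z)\le r(Z')-r(Z\cap Z')\le\gamma'(Z'\setminus Z)\le\theta|Z'\setminus Z|,$$
a contradiction.

From now on, $X=R_v$. Put $h(t)=2t/(1+t)$, so that $t\le h(t)\le1$ on $[0,1]$. Write $\mathbb E_q$ and $\operatorname{Var}_q$ for expectation and variance conditioned on $q$ being available. Define
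$$\zeta_q=a_q\,\mathbb E_q[\gamma_qh(\gamma_q)].$$
Since $\sum_qa_q\mathbb E_q\gamma_q=f(R)$, we have $0\le\zeta_q\le a_q$ and $\zeta(R)\le f(R)$.

*Proof of (1).* Fix $v$. Generate $\Pi(x)\cap X$ over time $s\le0$, by letting copies of $q$ arrive at rate $\gamma_q$ during $[-x_q/\gamma_q,0]$. Let $L_s$ be the set of paths whose interval contains $s$, and let $m(s)$ be the expected rank at time $s$.

By (a), the paths already spanned have total rate at most the current rank. Hence $m'(s)\ge\gamma(L_s)-m(s)$, and
$$m(0)\ge\int_{-\infty}^0e^s\gamma(L_s)\,ds=r(X)-\sum_{q\in X}\gamma_qe^{-x_q/\gamma_q}.$$
For $x_q\ge1/2$,
$$e^{-x_q/\gamma_q}\le e^{-x_q}\Big(1+\frac{1-\gamma_q}{2\gamma_q}\Big)^{-1}=e^{-x_q}h(\gamma_q).$$
Averaging over $v$ gives (1).

*Proof of (2).* Let $W(t)=(1-t)/(1+t)^2$, which decreases on $[0,1]$ to $W(1)=0$. For $0\le t\le t'\le1$,
$$\big(h(t')-h(t)\big)^2=\frac{4(t'-t)^2}{(1+t)^2(1+t')^2}\le W(t)(t'-t),\tag{5}$$
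because $(t'-t)/(1+t')^2$ is largest at $t'=1$.

Fix a link $l$. Let $X_l$ be the paths of $X$ through $l$, and let $\gamma'=\gamma(X\setminus X_l)$. For $Z=\{q:\gamma_q\le\theta\}$, fact (a) gives $\gamma'(Z\setminus X_l)\le r(Z)=\gamma(Z)$. That is,
$$\sum_{q\in Z\setminus X_l}(\gamma'_q-\gamma_q)\le\sum_{q\in Z\cap X_l}\gamma_q.$$
Integrate over $\theta\in[0,1]$ against $-W'(\theta)\,d\theta$, and apply (b) and (5). This yields
$$\sum_{q\in X\setminus X_l}\big(h(\gamma'_q)-h(\gamma_q)\big)^2\le\sum_{q\in X_l}\gamma_qW(\gamma_q).$$

Conditioned on $q$ being available, the links outside $q$ remain independent. Apply Efron–Stein to $h(\gamma_q)$, multiply by $a_q$, and sum over $q$:
$$\sum_qa_q\operatorname{Var}_qh(\gamma_q)\le\sum_lp_l\,\mathbb E\sum_{q\in X_l}\gamma_qW(\gamma_q)\le\Lambda\,\mathbb E\sum_{q\in X}\gamma_qW(\gamma_q).\tag{6}$$

Let $\omega(t)=t^2W(t)$ and $\Omega=\mathbb E\sum_{q\in X}\omega(\gamma_q)$. Direct calculation gives
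$$tW(t)=t-th(t)-\omega(t),\qquad\big((1-t)h(t)\big)^2\le4\omega(t).$$
By the identity, the right side of (6) equals $\Lambda(f(R)-\zeta(R)-\Omega)$. Splitting $h(t)=th(t)+(1-t)h(t)$ and using the inequality, we get
$$\big(\mathbb E_qh(\gamma_q)\big)^2\le2(\zeta_q/a_q)^2+8\,\mathbb E_q\omega(\gamma_q).$$
Finally, $th(t)\le h(t)^2$, so
$$\zeta(R)\le\sum_qa_q\mathbb E_q\big[h(\gamma_q)^2\big]\le\Lambda\big(f(R)-\zeta(R)-\Omega\big)+2\sum_q\zeta_q^2/a_q+8\Omega.$$
Since $\Lambda\ge8$, this proves (2). ∎

### D. Proof of Lemma 7

We first prove a counting statement. Let $X$ and $O$ be finite multisets of vectors. For a subspace $F$, define
$$D(F)=\dim F+|O\setminus F|-r(O)\ \ge0.$$
A *coloop* of $X$ is a member outside the span of the other members. Each $o\in\operatorname{span}X$ has uniquely determined coefficients on the coloops. Let $\operatorname{supp}(o)$ be the set of coloops with a nonzero coefficient. Call a coloop $j$ *bad* unless exactly one $o\in O\cap\operatorname{span}X$ has $\operatorname{supp}(o)=\{j\}$.

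**Lemma 9.** *Split $X$ into $X_1$ and $X_2$ by independent fair coins. The number of bad coloops is at most $6\bar D$, where $\bar D=\mathbb ED(\operatorname{span}X_1)$.*

*Proof:* Let $F_i=\operatorname{span}X_i$ and $F=\operatorname{span}X$. Call $o\in O$ *crossing* if it lies in $F$ but not in $F_1\cup F_2$. Let $C$ be the number of crossing members. The dimension formula gives
$$D(F_1)+D(F_2)=D(F)+D(F_1\cap F_2)+C.$$
Hence $D(F)+\mathbb EC\le2\bar D$. Let $C_1$ and $C_2$ count the crossing members with support of size one and of size at least two, respectively.

Suppose that $k_0$ coloops $j$ have no $o$ with support $\{j\}$. Delete them from $X$, and let $F_0$ be the span of the rest. Then
$$0\le D(F_0)=D(F)-k_0+|O\cap(F\setminus F_0)|.$$
Every member of $O\cap(F\setminus F_0)$ has support of size at least two, so it is crossing with probability at least $1/2$. Thus $k_0\le D(F)+2\,\mathbb EC_2$.

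Suppose that $k_2$ coloops $j$ have at least two members of $O$ with support $\{j\}$. Fix two such members $o_j,o_j'$ for each of them. Let $\pi_j$ be the probability that both lie in the span of $j$ and a random half of $X\setminus\{j\}$.

With probability $1-\pi_j$, one of them is outside the span of the part containing $j$. It is also outside the span of the other part, so it is crossing. Hence $\sum_j(1-\pi_j)\le\mathbb EC_1$.

With probability $\pi_j/2$, we have $j\in X_2$ and $o_j,o_j'\in\operatorname{span}(X_1\cup\{j\})$. Add to $F_1$ all $j$ for which this occurs. Each adds one dimension and absorbs two members of $O\setminus F_1$, and these members are distinct for different $j$. Since $D\ge0$, there are at most $D(F_1)$ such $j$. Hence $\sum_j\pi_j\le2\bar D$.

Altogether, $k_0+k_2\le D(F)+2\,\mathbb EC+2\bar D\le6\bar D$. ∎

*Proof of Lemma 7:* Let $Y=H\cup\Pi(y)$ and $X=\Pi(x)$ be independent. For each outcome, apply Lemma 9 to $X_v$ and $O_v$ in the quotient by $\operatorname{span}Y_v$. A random half of $X$ is distributed as $\Pi(x/2)$, so
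$$\mathbb E\bar D=G(y+x/2)+\sum_{o\in O}\partial_oG(y+x/2)-\mathbb Ef(Y\cup O).$$
This is at most the expression in parentheses in (3), which we call $\Delta$.

Let $\epsilon_j$ be the probability, given that $j$ is available, that an additional copy of $j$ is a bad coloop of $X_v+j$. The Poisson identity $\mathbb E\sum_{j\in X}g(j,X-j)=\sum_jx_j\mathbb Eg(j,X)$ gives
$$\sum_jx_ja_j\epsilon_j\le6\Delta.\tag{7}$$
It remains to prove $u_j^2\le6a_j^2\epsilon_j$.

Fix $j$ and condition on its availability. The other link states and the Poisson counts are still independent. Let $Z$ consist of the members of $X_v$ that are not coloops modulo $Y_v$. The sets $Y_v$, $X_v$ and $Z$ can only grow when links are restored or counts increase. Consequently the event
$$\mathcal N=\{j\notin\operatorname{span}(Y_v\cup X_v)\}$$
is decreasing, and each event
$$\mathcal B_o=\{o\text{ is available and }j\in\operatorname{span}(Y_v\cup Z\cup\{o\})\}$$
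is increasing.

On $\mathcal N$, the additional copy of $j$ is a coloop, and the set of non-coloops is still $Z$. There, $\mathcal B_o$ says exactly that $o$ is available and has support $\{j\}$.

Let $m_o$ be the probability that $\mathcal N$ holds and $\mathcal B_o$ is the only one of the events $\mathcal B_{o'}$ that holds. Put $m=\sum_om_o$ and $\mu=\max_om_o$. Then $\mathbb P(\mathcal N)=m+\epsilon_j$. On $\mathcal N\cap\mathcal B_o$, adding $o$ makes $j$ redundant. Therefore
$$u_j/a_j\le\epsilon_j+m-\mu.\tag{8}$$

Partition $O$ into $O_1$ and $O_2$ so that $\alpha_i=\sum_{o\in O_i}m_o$ satisfy $|\alpha_1-\alpha_2|\le\mu$. This can be done by always adding the next path to the lighter side.

Consider the event that $\mathcal N$ holds and no $\mathcal B_o$ with $o\in O_2$ holds. It is decreasing and has probability at least $\alpha_1$. The symmetric event is decreasing and has probability at least $\alpha_2$. On their intersection, $j$ is a bad coloop. Harris's inequality gives $\alpha_1\alpha_2\le\epsilon_j$, and so
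$$(m-\mu)^2\le m^2-\mu^2\le4\alpha_1\alpha_2\le4\epsilon_j.$$
By (8) and $m+\epsilon_j\le1$,
$$(u_j/a_j)^2\le\epsilon_j(\epsilon_j+2m)+(m-\mu)^2\le6\epsilon_j.$$
Together with (7), this proves (3). ∎

### E. Proof of Theorem 4

Algorithm 1 makes $n^{O(1/\varepsilon)}$ choices of $H$, and each takes polynomial time. Let $O^*$ be optimal. If $|O^*|\le k$, it is recorded in step 1.

Otherwise, order $O^*$ greedily by marginal value and let $H$ be its first $k$ paths. Every path of $O=O^*\setminus H$ has $f(q\mid H)\le f(H)/k=\eta$. Thus $O\subseteq N$, and $c(O)\le1$ after rescaling. Divide $f$, the $a_q$ and $\tau$ by OPT, so that $f(H\cup O)=1$. Lemmas 6 and 7 are unaffected by this scaling.

If $f(H)\ge1/(1+\Lambda)$, then by (4) the set $\mathrm{Fill}(H,1)$ has value at least
$$1-\frac1e+f(H)\Big(\frac1e-\frac1k\Big)\ge1-\frac1e+\frac{1-\varepsilon/2}{e(1+\Lambda)},$$
which suffices. We may therefore assume $\eta<1/(k(1+\Lambda))$. Consider the grid value $\tau\in[3/10,1/3]$.

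*1) The concave program.* Apply Lemma 6 to $O^*$. Let $O^+=\{q\in O:\zeta_q>2c_q\}$ and $\nu=\zeta(O^+)\le1$. Consider $b=1/2+\nu/10$. The vector $\frac12\mathbf 1_O+\frac15\mathbf 1_{O^+}$ belongs to $P_b$.

Use (1) with this vector, letting the coordinates on $H$ tend to infinity. Since $1-e^{-1/5}\ge0.18$ and $\zeta(O)\le1$,
$$1-G(y)\le e^{-1/2}\big(\zeta(O)-0.18\nu\big)\le e^{-1/2}\zeta(O)e^{-0.18\nu}.$$

For $q\in H\cup O^+$ we have $\zeta_q^2/a_q\le\zeta_q$. For the other $q\in O$ we have $\zeta_q\le\min\{2c_q,a_q\}$, so $\zeta_q^2/a_q\le(2/\tau)^2\kappa_q\le45\kappa_q$. The terms of $H$ contribute at least as much to the left side of (2) as to its right side. Hence
$$(1+\Lambda)\zeta(O)\le\Lambda+2\nu+90\kappa(O).$$
Since $(\Lambda+2\nu)e^{-0.08\nu}\le\Lambda$ for $\Lambda\ge25$, we obtain
$$e^b\big(1-G(y)\big)\le\frac{\Lambda+90\kappa(O)}{1+\Lambda}.\tag{9}$$

*2) The ascent.* Take an iterate $x$ with $\langle V(x),\mathbf 1_O-x\rangle\le0$, up to the omitted error. Define
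$$g(s)=G(y+sx),\qquad\Delta(s)=g(s)+\langle\nabla G(y+sx),\mathbf 1_O\rangle-1.$$
Submodularity gives $\Delta(s)\ge0$. The condition on $x$ reads
$$\int_0^{0.35}e^s\big(\Delta(s)+1-g(s)-g'(s)\big)\,ds+\frac{\kappa(O)-\langle\kappa,x\rangle}{1600}\le0.\tag{10}$$

Let $u_j=\min_{o\in O}u(j,o)$ and $\Psi=\sum_jx_ju_j^2/a_j$. For $s\le0.15$, apply Lemma 7 to the vector $2sx$. The marginal values in that lemma are at least $u_j$, because $2s\le0.3$. So $2s\Psi\le36\Delta(s)$, and
$$\int_0^{0.35}e^s\Delta(s)\,ds\ge\int_0^{0.15}\frac{s\Psi}{18}\,ds=\frac{\Psi}{1600}.$$

Next, we claim that $\kappa_j-u_j^2/a_j\le2(\tau c_j-u_j)_+$. If $\min\{\tau c_j,a_j\}\le u_j$, the left side is nonpositive. Otherwise the claim follows by factoring the difference of two squares, both bases being at most $a_j$. Summing with weights $x_j$ gives $\langle\kappa,x\rangle-\Psi\le40\,w(O)$.

The derivative of $e^s(1-g(s))$ is $e^s(1-g(s)-g'(s))$. Therefore (10) yields
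$$e^{0.35}\big(1-g(0.35)\big)\le1-G(y)-\frac{\kappa(O)}{1600}+\frac{w(O)}{40}.\tag{11}$$

*3) The greedy step.* We have $\varphi(\emptyset)=g(0.35)$, $\varphi(O)\ge1+w(O)$, and $d=0.65-b\ge0.05$. By (4) and (11),
$$\begin{aligned}1-\varphi(T)&\le e^{-d}\big(1-g(0.35)\big)-(1-e^{-d})w(O)\\&\le e^{b-1}\Big(1-G(y)-\frac{\kappa(O)}{1600}\Big),\end{aligned}$$
where we used $e^{b-1}/40\le1-e^{-0.05}$. Substituting (9),
$$1-\varphi(T)\le\frac1e\left[\frac{\Lambda}{1+\Lambda}+\kappa(O)\Big(\frac{90}{1+\Lambda}-\frac{e^{1/2}}{1600}\Big)\right].$$
The coefficient of $\kappa(O)$ is negative for $\Lambda\ge10^5$. Hence $\varphi(T)\ge\rho(\Lambda)$.

*4) Pruning and refilling.* Since $z\ge y+0.3x$, each $j\in K$ satisfies
$$\mathbb Ef(j\mid H\cup T\cup\Pi(z))\le\min_{o\in T}u(j,o).$$
By submodularity, replacing $y+0.35x$ by $z$ loses at most
$$0.05\sum_{j\in K}x_j\min_{o\in T}u(j,o)=\tau\sigma-w(T).$$
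Thus $\mathbb Ef(H\cup T\cup\Pi(z))\ge\varphi(T)-\tau\sigma$. Removing the last path of $T$ and rounding lose at most $\eta$ each, so
$$f(H\cup T^-\cup S)\ge\rho(\Lambda)-\tau\sigma-2\eta.$$
Moreover $c(T^-\cup S)\le d+b+0.35-\sigma=1-\sigma$, so the set recorded in step 8 is feasible. This cost bound holds for all choices made by the algorithm.

During the final Fill, $\Gamma'\ge1-\Gamma\ge\tau$ as long as $\Gamma\le2/3$. Since $\rho(\Lambda)<2/3$, it follows that $\Gamma(\sigma)\ge\rho(\Lambda)-2\eta$. The recorded set has value at least
$$\rho(\Lambda)-3\eta\ \ge\ 1-\frac1e+\frac{1-\varepsilon/2}{e(1+\Lambda)}.$$
Subtracting the error allowed in Section IV-D proves the theorem. Corollary 5 follows from this and Theorem 3. ∎

### F. Proof of Theorem 8

We take $\delta=1-\min_qa_q<1$, which suffices because $\delta e^{-\delta}$ increases on $[0,1]$. Enumerate $H$ as in Algorithm 1, and define $O$, $N$ and $\eta$ as in Appendix E. We rescale the costs but not $f$, so $\eta\le\mathrm{OPT}/k$.

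Let $\mathcal M$ be the matroid on $N$ given by linear independence modulo $\operatorname{span}H$. If $I$ is independent in $\mathcal M$, then $f(H\cup I)=f(H)+a(I)$. In particular, $a_q\le\eta$ for each nonloop $q$ of $\mathcal M$.

Maximize $\sum_qa_qz_q$ over the independence polytope of $\mathcal M$, subject to $\sum_qc_qz_q\le1-\delta$. To bound the optimum from below, let $I_v$ be a basis of $O_v$ in $\mathcal M$, and put
$$z_q=(1-\delta)\,\mathbb P(q\in I_v)/a_q.$$
Then $z_q\le\mathbb P(q\in I_v)$, so $z$ lies in the polytope. Also $z_q\le1-\delta$ and $z$ is supported on $O$, so it meets the cost constraint. Its value is
$$(1-\delta)\,\mathbb E|I_v|\ge(1-\delta)\big(\mathrm{OPT}-r(H)\big).$$

An optimal vertex of this linear program can be found in polynomial time. It lies at a vertex or on an edge of the independence polytope. The endpoints of such an edge differ by one insertion, deletion or exchange [22, Ch. 40]. The cheaper endpoint $I$ costs at most $1-\delta$ and loses at most $\eta$ in value.

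A basis of $H$ shows that $f(H)\ge(1-\delta)r(H)$. Therefore $f(H\cup I)\ge(1-\delta)\mathrm{OPT}-\eta$. By (4), the feasible set $\mathrm{Fill}(H\cup I,\delta)$ has value at least
$$(1-\delta e^{-\delta})\,\mathrm{OPT}-2\eta.$$
Since $2\eta\le\varepsilon\,\mathrm{OPT}/10$, the remaining tolerance covers the sampling error. ∎
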